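# Generic Solution Curves of One-Parametric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solution graph of $0\in q+f(t,x)+T(x)$, where $t$ is a real parameter, $T$ is maximal monotone on $\mathbb R^n$, and only the vector $q$ is generic. Suppose that the components of $f$ are locally differences of convex functions and that the resolvent of $T$ has a Jacobian of locally bounded variation. The latter holds for the normal cone map of every closed convex semialgebraic set. Then, for almost every $q$, the graph is a locally finite union of disjoint simple curves, its points belong to the six types known from linear complementarity, and pseudo-Lipschitz continuity is equivalent to strong regularity at each point. The condition on $T$ is necessary and sufficient for the curves to have locally finite mean total curvature for all such $f$.

For arbitrary $T$ and $f=tq^1+Kx$ with $q^1\ne0$ we find a threshold. If $x^\top Kx$ has at most one nonpositive eigenvalue on the hyperplane orthogonal to $q^1$, the graph has no branch point for almost every $q$. If it has two negative eigenvalues there, some $T$ produces a branch point for every $q$. For an affine variational inequality over a suitable convex set in $\mathbb R^5$, branching persists on an open set of pairs $(q,q^1)$.

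## 1 Introduction

Pathfollowing methods rest on the fact that the solutions of a generic one-parametric problem form curves without branching (cf. [4], [8], [13], [14], [19]). Tammer [20] examined this for the linear complementarity problem with right-hand side $q^0+tq^1$. He kept the matrix fixed, however degenerate, and perturbed only $(q^0,q^1)$. He found that the solution graph is then free of crunodes and has only six types of points. His proof runs through the finitely many complementary cones. We ask how far the statement extends when there is no such decomposition.

Let $T$ be a maximal monotone operator on $\mathbb R^n$ with resolvent $R=(I+T)^{-1}$. We consider the problem

$$\mathcal P_0(t)\qquad\text{Find }x\in\mathbb R^n\text{ with }\ 0\in q+f(t,x)+T(x)$$

and its special case

$$\mathcal P_1(t)\qquad\text{Find }x\in\mathbb R^n\text{ with }\ 0\in q^0+tq^1+Kx+T(x).$$

The solution set is denoted by $\Psi(t)$. If $T=N_C$ is the normal cone map of a closed convex set $C$, these are variational inequalities and $R$ is the projection onto $C$. The problem of [20] is $\mathcal P_1(t)$ with $C=\mathbb R^n_+$.

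Let $\mathcal V$ be the class of locally Lipschitz maps whose Jacobian has locally bounded variation. In Sections 3 and 4 we use two assumptions.

$\mathbf A_1$: $f$ is DC on $\mathbb R^{1+n}$, i.e., each component is locally a difference of two convex functions.

$\mathbf A_2$: $R\in\mathcal V$.

Assumption $\mathbf A_1$ covers all $C^{1,1}$ maps and also maps with a dense set of kinks. Assumption $\mathbf A_2$ holds for every semialgebraic $T$. In particular, the Karush–Kuhn–Tucker systems of nonlinear semidefinite and second-order cone programs with $C^3$ data are included, without any constraint qualification.

Section 2 introduces regular values of maps in $\mathcal V$. Section 3 derives the local structure of the solution graph for regular $q$, its stability properties and, for optimization problems, the behaviour of the index. Section 4 shows that under $\mathbf A_1$ and $\mathbf A_2$ this description holds for almost every $q$ (Theorem 4.1). It also shows that $\mathbf A_2$ is the exact condition for locally finite mean total curvature (Theorem 4.2). In Section 5 we drop $\mathbf A_2$. Whenever $x^\top Kx$ is nonsingular on $(q^1)^\perp$, Theorem 5.1 decides whether $\mathcal P_1(t)$ is generically free of branching for all $T$. We close with a comparison to earlier work.

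We write "gph" for the graph, "av" for the mean value, $|E|$ for outer Lebesgue measure, $\mathcal H^k$ for Hausdorff measure and $|D^2H|$ for the total variation of the second derivative. The letter $c$ denotes varying positive constants. A *curve system* is a closed set in which every point has a relative neighbourhood that is a bi-Lipschitz image of an open interval. A *branch point* of a set is the common end point of three otherwise disjoint arcs in it.

## 2 Some general results on level sets

We use the following facts on functions of bounded variation ([2], Chapter 3).

**(F1)** Outside an $\mathcal H^{m-1}$-null set, a function in $BV_{loc}(\mathbb R^m)$ has only Lebesgue points and approximate jump points. Up to such a null set, the jump points lie on countably many $C^1$ hypersurfaces orthogonal to the jump direction.

**(F2)** We have $|Dw|=\int\operatorname{Per}(\{w>s\},\cdot)\,ds$ as measures. The perimeter measure of $E$ is concentrated on the points where $E$ has density $1/2$. If $B\subset\mathbb R^m$ is a ball and $|E\cap B|\le|B|/2$, then $|E\cap B|^{1-1/m}\le c\operatorname{Per}(E,B)$.

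**(F3)** Locally bounded functions remain in $BV_{loc}$ under products, composition with Lipschitz functions, bi-Lipschitz changes of variables, and restriction to almost every member of a family of parallel affine subspaces. A derivative $\partial_ew$ is a Radon measure if and only if the variations of $w$ on segments parallel to $e$ are locally integrable.

**Lemma 2.1** *Locally Lipschitz semialgebraic maps belong to $\mathcal V$. If $u\in\mathcal V$ and $\phi$ is DC, then $\phi\circ u\in\mathcal V$.*

**Proof:** In the first case the partial derivatives are locally bounded and semialgebraic. On lines parallel to an axis they have a uniformly bounded number of monotone pieces, so (F3) applies.

In the second case we may assume that $\phi$ is convex with Lipschitz constant $L$. Symmetric second differences then satisfy $\delta^2(\phi\circ u)\ge-L|\delta^2u|$. Hence $\partial_e^2(\phi\circ u)+L|D^2u|$ is a nonnegative distribution for every unit vector $e$, and therefore a Radon measure. Polarization gives the mixed derivatives. q.e.d.

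Let $H\in\mathcal V$ map an open subset of $\mathbb R^m$ into $\mathbb R^{m-1}$. Suppose that for some unit vector $\nu$ and matrices $A^\pm$, the means of $\|DH-A^\pm\|$ over the half balls $\{\xi+h:|h|<r,\ \pm\nu^\top h>0\}$ tend to zero as $r\downarrow0$. We call $\xi$ a *smooth point* if $A^+=A^-$ and a *corner* otherwise. Applying the Arzelà–Ascoli theorem to the rescalings of $H$ gives

$$H(\xi+h)=H(\xi)+A^\pm h+o(|h|)\qquad\text{for }\pm\nu^\top h\ge0.\tag{1}$$

Thus all matrices of the segment $\Sigma(\xi)=[A^-,A^+]$ have the same restriction to $\nu^\perp$. At a smooth point $\nu$ may be chosen freely.

**Definition 2.1** *A value $y$ is regular if every $\xi\in H^{-1}(y)$ is a smooth point or a corner and has the following properties.*

**(R1)** *The restriction of $A^\pm$ to $\nu^\perp$ is invertible (at a smooth point, for a suitable $\nu$).*

**(R2)** *$\operatorname{av}_{B(\xi',r)}\operatorname{dist}(DH,\Sigma(\xi))\to0$ as $r\downarrow0$ and $\xi'\to\xi$ within $H^{-1}(y)$.*

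Condition (R1) corresponds to Sard's theorem. Condition (R2) replaces continuity of the Jacobian and will exclude branching. Three lemmas prepare the proof that both are generic.

**Lemma 2.2** *Let $G\in\mathcal V$ map an open subset of $\mathbb R^{p+1}$ into $\mathbb R^p$, $p\ge1$. The points at which $G$ is differentiable with derivative zero have a null image.*

**Proof:** After a cut-off and a scaling, $G$ has compact support and $w=\|DG\|\le1$. The map $G$ sends $\mathcal H^p$-null sets to null sets and is not differentiable at a corner. By (F1) it therefore suffices to treat
$$Z=\{\xi:\operatorname{av}_{B(\xi,r)}w\to0\text{ as }r\downarrow0\}.$$
Each set $E_s=\{w>s\}$, $s>0$, has density zero on $Z$. By (F2), $|Dw|(Z)=0$, so there are open sets $U\supset Z$ with $|Dw|(U)$ arbitrarily small. The sets $Z_\rho=\{\xi\in Z:B(\xi,\rho)\subset U\}$ increase to $Z$ as $\rho\downarrow0$. It is enough to prove $|G(Z_\rho)|\le c|Dw|(U)$ with $c=c(p)$.

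Put $w^*(\xi)=\sup_{r\le\rho}\operatorname{av}_{B(\xi,r)}w$. Integration along rays gives $\operatorname{av}_{B(\xi,r)}|G-G(\xi)|\le rw^*(\xi)$ for $r\le\rho$. Comparing two overlapping balls, we obtain
$$|G(\xi)-G(\xi')|\le c|\xi-\xi'|\,(w^*(\xi)+w^*(\xi'))\qquad\text{if }|\xi-\xi'|\le\rho.\tag{2}$$
Near a zero of $w^*$ the map $G$ is constant, so these points contribute countably many values.

For $\lambda=2^{-1},2^{-2},\dots$ let $Z^\lambda=\{\xi\in Z_\rho:\lambda<w^*(\xi)\le2\lambda\}$. Choose $s_\lambda\in(\lambda/4,\lambda/2)$ with $\lambda\operatorname{Per}(E_{s_\lambda},U)\le4\int_{\lambda/4}^{\lambda/2}\operatorname{Per}(E_s,U)\,ds$, and define the measure
$$\sigma_\lambda=\lambda\operatorname{Per}(E_{s_\lambda},\cdot)+\int_{\lambda/2}^\infty(\lambda/s)^{1/(p+1)}\operatorname{Per}(E_s,\cdot)\,ds.$$
Summing a geometric series gives $\sum_\lambda\sigma_\lambda(U)\le c|Dw|(U)$.

We claim that each $\xi\in Z^\lambda$ is the centre of a ball $B$ of radius $r\le\rho$ with $\lambda r^p\le c\sigma_\lambda(B)$. Start with a ball on which the mean of $w$ lies in $(\lambda,2\lambda]$. If $E_{s_\lambda}$ fills more than half of it, shrink the ball until exactly half is filled, and apply (F2). Otherwise $|E_s\cap B|\le\min\{1/2,\,2\lambda/s\}|B|$ for $s\ge\lambda/2$, and (F2) gives
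$$\frac\lambda2|B|\le\int_{\lambda/2}^\infty|E_s\cap B|\,ds\le c\int_{\lambda/2}^\infty(\lambda|B|/s)^{1/(p+1)}\operatorname{Per}(E_s,B)\,ds\le cr\sigma_\lambda(B).$$
This proves the claim.

By Vitali's lemma there are disjoint balls of this kind, with radii $r_i$, whose fivefold enlargements cover $Z^\lambda$. Split each enlargement into boundedly many sets of diameter at most $r_i$. Then (2) and $\lambda^p\le\lambda$ yield
$$|G(Z^\lambda)|\le c\sum_i(\lambda r_i)^p\le c\sigma_\lambda(U).$$
Summation over $\lambda$ completes the proof. q.e.d.

The next lemma is a Whitney-type Lipschitz truncation which preserves the class $\mathcal V$.

**Lemma 2.3** *Let $h:\mathbb R^m\to\mathbb R^m$ be Lipschitz with $|D^2h|(\mathbb R^m)<\infty$. Let $E\neq\emptyset$ be compact, and suppose $|h(\xi')-h(\xi)|\le\varepsilon|\xi'-\xi|$ whenever $\xi\in E$ and $|\xi'-\xi|\le\rho$. Then there is $\tilde h\in\mathcal V$ with the following properties.*

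1. *$\tilde h=h$ on $E$. At each point of $E$ where $h$ is differentiable, $\tilde h$ is differentiable with the same derivative.*
2. *$\|D\tilde h\|\le c_0\varepsilon$ almost everywhere within distance $\rho/2$ of $E$, where $c_0=c_0(m)\ge1$.*

**Proof:** Cover the complement of $E$ by Whitney balls $B_j$ of bounded overlap, whose radii $r_j$ are a quarter of the distance from their centres to $E$. Take a subordinate partition of unity with $\|D^i\varphi_j\|\le cr_j^{-i}$ for $i\le2$. Let $\ell_j$ be the affine map for which $h-\ell_j$ and its derivative have mean zero on $B_j$. Put
$$\tilde h=h+\sum_j\varphi_j(\ell_j-h).$$
By Gauss' theorem, every affine map $\ell$ satisfies
$$\sup_{B_j}|\ell_j-\ell|+r_j\|D\ell_j-D\ell\|\le c\sup_{B_j}|h-\ell|.$$
Hence the summands are uniformly Lipschitz. Poincaré's inequality, applied twice, bounds the total variation of the second derivative of the $j$-th summand by $c|D^2h|(B_j)$. Bounded overlap now gives $\tilde h\in\mathcal V$.

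Outside $E$ we have $\tilde h=\sum\varphi_j\ell_j$. With $d=\operatorname{dist}(\xi',E)>0$, it follows that
$$|\tilde h(\xi')-\ell(\xi')|+d\,\|D\tilde h(\xi')-D\ell\|\le c\sup_{B(\xi',d)}|h-\ell|.$$
For Statement 1, take as $\ell$ the linearization of $h$ at the given point of $E$. For Statement 2 outside $E$, take the constant value of $h$ at a point of $E$ nearest to $\xi'$. On $E$, Statement 2 follows from Statement 1. q.e.d.

**Lemma 2.4** *Let $H:\mathbb R^m\to\mathbb R^{m-1}$ be Lipschitz and let $E$ have finite perimeter. For almost every $y$ the following holds. If $E$ has density zero at $\xi$, then $|E\cap B(\xi',r)|/|B(\xi',r)|\to0$ as $r\downarrow0$ and $\xi'\to\xi$ within $H^{-1}(y)$.*

**Proof:** Fix $\delta\in(0,1/2)$. Choose compact sets $F_j$, consisting of points where $E$ has density $1/2$, with $\operatorname{Per}(E,\mathbb R^m\setminus F_j)<1/j$. Let $W_j$ be the set of centres of balls $B$ of radius $r\le1$ that miss $F_j$ and satisfy $|E\cap B|=\delta|B|$. For these balls (F2) gives $r^{m-1}\le c_\delta\operatorname{Per}(E,B)$. Vitali's lemma yields $|H(W_j)|\le c/j$, with $c$ independent of $j$. Thus almost every $y$ lies outside some $H(W_j)$.

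Fix such $y$ and $j$, and let $E$ have density zero at $\xi$. Then $\xi\notin F_j$. Choose $\rho\le1$ so that $B(\xi,2\rho)$ misses $F_j$ and $|E\cap B(\xi,2\rho)|<\delta|B(\xi,\rho)|$. For $\xi'\in B(\xi,\rho)\cap H^{-1}(y)$, the proportion of $E$ in $B(\xi',r)$ is below $\delta$ at $r=\rho$. It never equals $\delta$ for $r\le\rho$, since $\xi'\notin W_j$. By continuity it stays below $\delta$. Finally let $\delta$ run through a sequence tending to zero. q.e.d.

**Proposition 2.1** *Almost every value of a map $H:\mathbb R^m\to\mathbb R^{m-1}$ of class $\mathcal V$ is regular.*

**Proof:** The assertion is local, so we assume that $H$ has compact support. The null sets in (F1) have null images. By the area formula on each hypersurface in (F1), the corners violating (R1) also have a null image.

Consider the Borel set $Z_k$ of points where $H$ is differentiable with rank $k\le m-2$. Lemma 2.2 handles $k=0$. Let $k\ge1$. At a point of $Z_k$ we can split $H=(H_1,H_2)$, with $k$ components in $H_1$, and select $m-k$ coordinates $v$ so that $\Phi_0=(H_1,v)$ has an invertible derivative. Hence $Z_k$ is covered by countably many compact sets $E$, each satisfying the hypothesis of Lemma 2.3 for some $h=\Phi_0-A$. Here $A$ is an invertible rational matrix, $\varepsilon$ and $\rho$ are rational, and $c_0\varepsilon\|A^{-1}\|<1/2$.

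On a ball $B$ of radius $\rho/2$ centred in $E$, the map $\Phi=A+\tilde h$ is bi-Lipschitz and has an open image. The map $G=H_2\circ\Phi^{-1}$ belongs to $\mathcal V$ by (F3), because
$$DG=\big(DH_2\,(D\Phi)^{-1}\big)\circ\Phi^{-1}.$$
Let $\xi\in Z_k\cap E\cap B$ and $\Phi(\xi)=(u,v)$. Then $H(\xi)=(u,G(u,v))$. The derivative of $H\circ\Phi^{-1}$ at $(u,v)$ exists, has rank $k$, and has first block row $(I,0)$. Therefore $D_vG(u,v)=0$.

For almost every $u$, the map $G(u,\cdot)$ belongs to $\mathcal V$, and Lemma 2.2 applies with $p=m-1-k$. So almost all sections of the analytic set $H(Z_k\cap E\cap B)$ are null. By Fubini's theorem, (R1) holds for almost every value.

For (R2), let $\Sigma'$ range over the segments of matrices with rational end points. For each $\Sigma'$ choose a countable dense set of numbers $s>0$ such that $E=\{\operatorname{dist}(DH,\Sigma')>s\}$ has finite perimeter. Apply Lemma 2.4 to all these sets.

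Given a smooth point or corner $\xi$ and $\varepsilon>0$, take $\Sigma'$ within Hausdorff distance $\varepsilon$ of $\Sigma(\xi)$, and take $s\in(2\varepsilon,3\varepsilon)$. Then $E$ has density zero at $\xi$, and $\operatorname{dist}(DH,\Sigma(\xi))\le4\varepsilon$ outside $E$. Since $DH$ is bounded, the upper limit in (R2) is at most $4\varepsilon$. q.e.d.

## 3 Local properties

**Lemma 3.1** *Let $y$ be a regular value of $H\in\mathcal V$ and let $\xi\in H^{-1}(y)$. For $A\in\Sigma(\xi)$ define $\tau(A)$ by $A\tau=0$, $\nu^\top\tau=1$.*

1. *Every limit of directions of chords of $H^{-1}(y)$ whose end points tend to $\xi$ is parallel to $\tau(A)$ for some $A\in\Sigma(\xi)$.*
2. *Near $\xi$, the level set is a Lipschitz curve $\gamma(s)\in\xi+s\nu+\nu^\perp$, $|s|<s_0$. Its one-sided derivatives at $s=0$ are $\tau(A^\pm)$.*

**Proof:** Let $\xi_k$ and $\xi_k+r_kv_k$ be the end points, with $r_k\downarrow0$ and unit vectors $v_k\to v$. A subsequence of the maps $h\mapsto(H(\xi_k+r_kh)-y)/r_k$ converges locally uniformly to a Lipschitz map $H_\infty$ with $H_\infty(0)=H_\infty(v)=0$. By (R2) and convexity, $DH_\infty\in\Sigma(\xi)$ almost everywhere. Mollifying and integrating along $[0,v]$, we obtain $Av=0$ for some $A\in\Sigma(\xi)$. This proves Statement 1.

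In particular $\nu^\top v\ne0$. Hence $|\xi''-\xi'|\le c|\nu^\top(\xi''-\xi')|$ for all points $\xi',\xi''$ of the level set near $\xi$. By (1) and (R1), for small $b$ and sufficiently small $s_0$,
$$|H(\xi+s\nu+u)-y-A^+u|<|A^+u|\qquad(|s|\le s_0,\ u\in\nu^\perp,\ |u|=b).\tag{3}$$
Thus $u\mapsto H(\xi+s\nu+u)-y$ has degree $\pm1$ on the disc $|u|<b$, and has a zero there for every $s$. The preceding inequality makes this zero unique and Lipschitz in $s$. The one-sided derivatives follow from (1). q.e.d.

For the rest of this section assume $\mathbf A_1$ and $\mathbf A_2$. We associate with $\mathcal P_0(t)$ the map
$$H(t,x,z)=\big(f(t,R(z))+z-R(z),\ x-R(z)\big),\tag{4}$$
which belongs to $\mathcal V$ by Lemma 2.1. Its first part is the usual normal map, and its second part keeps track of the kinks of $R$. We have
$$H^{-1}(-q,0)=\{(t,x,z):x\in\Psi(t),\ z=x-q-f(t,x)\}.$$
So the projection to $(t,x)$ is a locally bi-Lipschitz homeomorphism of this level set onto $\operatorname{gph}\Psi$, and we identify the two sets.

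Call $q$ *regular* if $(-q,0)$ is a regular value of $H$. The one-sided Jacobians at a point of the graph have the form
$$A^\pm=\begin{pmatrix}u^\pm&0&M^\pm\\0&I&-P^\pm\end{pmatrix}.$$
For a matrix $A$ of this form put $\Delta(A)=\det M$, and write $\Delta^\pm=\Delta(A^\pm)$.

**Definition 3.1** *For regular $q$, the points of $\operatorname{gph}\Psi$ are divided into the following types.*

**Type 1:** *a smooth point with $\Delta^\pm\ne0$.*

**Type 2:** *a smooth point with $\Delta^\pm=0$.*

**Type 3:** *a corner with $\Delta^-\Delta^+>0$.*

**Type 4:** *a corner with $\Delta^-\Delta^+<0$.*

**Type 5:** *a corner at which exactly one of $\Delta^-,\Delta^+$ vanishes.*

**Type 6:** *a corner with $\Delta^-=\Delta^+=0$.*

As in [6] and [20], we consider three properties of $\Psi$ at a point $(\bar t,\bar x)$ of its graph. Here $U$ and $V$ are suitable neighbourhoods of $\bar t$ and $\bar x$.

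(∗) *Lower semicontinuity around the point:* if $(t,x)\in(U\times V)\cap\operatorname{gph}\Psi$ and $t_k\to t$, then $\operatorname{dist}(x,\Psi(t_k))\to0$.

(∗∗) *Pseudo-Lipschitz continuity:* $\operatorname{dist}(x,\Psi(t'))\le L|t-t'|$ for all $t,t'\in U$ and $x\in\Psi(t)\cap V$, with a constant $L$.

(∗∗∗) *Strong regularity:* $t\mapsto\Psi(t)\cap V$ is single-valued and Lipschitz on $U$.

**Theorem 3.1** *Assume $\mathbf A_1$ and $\mathbf A_2$, and let $q$ be regular. At every point of $\operatorname{gph}\Psi$ the following holds.*

1. *Property (∗) holds if and only if $t\mapsto\Psi(t)\cap V$ is single-valued and continuous on $U$, for suitable $U$ and $V$.*
2. *Properties (∗∗) and (∗∗∗) are equivalent. They hold exactly at the points of Types 1 and 3.*
3. *At a point of Type 4, the parameter $t$ has a strict local extremum along the graph.*

**Proof:** Let $(t(s),x(s))$ be the local parametrization from Lemma 3.1. Property (∗) says that $t(\cdot)$ is an open map near $0$. For a continuous real function this is equivalent to strict monotonicity, which proves Statement 1.

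By Cramer's rule, the $t$-component of $\tau(A)$ is
$$\tau_t(A)=(-1)^n\,\Delta(A)\Big/\det\begin{pmatrix}\nu^\top\\A\end{pmatrix}.\tag{5}$$
The rows of $A^+-A^-$ are multiples of $\nu^\top$. Hence the denominator is constant on $\Sigma(\xi)$, and $\Delta$ is affine there. The one-sided derivatives of $t(\cdot)$ at $0$ are therefore $\Delta^\pm$ times a common nonzero factor. This gives Statement 3.

If $\Delta^-\Delta^+>0$, then $\tau_t\ne0$ on the whole segment. By Lemma 3.1, Statement 1, we have
$$|s-s'|\le c|t(s)-t(s')|\qquad\text{for }s,s'\text{ near }0.$$
This gives (∗∗∗), and hence (∗∗). Conversely, (∗∗) implies (∗). The single-valued branch of Statement 1 is then Lipschitz by (∗∗), so the displayed inequality holds. It forces both one-sided derivatives of $t(\cdot)$ to be nonzero and of the same sign. q.e.d.

Now let $\mathcal P_0(t)$ be the stationarity condition for minimizing $\phi(t,x)+q^\top x+g(x)$. Here $g$ is closed, proper and convex, $T=\partial g$, and $f=\nabla_x\phi\in C^{1,1}$. Then $S=D_xf$ is symmetric, the matrices $P^\pm$ are symmetric with spectrum in $[0,1]$, and $M^\pm=I+(S-I)P^\pm$.

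The *index* of a point of Type 1 is the number of negative eigenvalues of $PSP+P-P^2$. For $g\in C^2$ this matrix equals $P(S+\nabla^2g)P$, so we obtain the Morse index. If $g$ is the indicator function of a polyhedron, we obtain the index of $S$ on the active face.

**Theorem 3.2** *In this situation assume $\mathbf A_2$, and let $q$ be regular. Every point of $\operatorname{gph}\Psi$ has a neighbourhood in which the indices of the points of Type 1 lie in a set $\{k,k+1\}$. Two such points have the same index if and only if $t$ moves in the same direction at both when the curve is traversed.*

**Proof:** Put $N=I+P^{1/2}(S-I)P^{1/2}$. Then $PSP+P-P^2=P^{1/2}NP^{1/2}$. The matrix $N$ is the identity on $\ker P$ and preserves the range of $P$. So the index is the number of negative eigenvalues of $N$. Moreover, $N$ and $M$ have the same determinant and kernels of the same dimension.

Let $A$ run through $\Sigma(\xi)$. Since $A$ has full rank, $\dim\ker N\le1$. Since $\Delta$ is affine, it vanishes either identically or at most once. In both cases continuity gives a number $k$ such that the ordered eigenvalues of $N$ satisfy $\lambda_k<0<\lambda_{k+2}$ on the whole segment. Inequalities with an index out of range are omitted.

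By (R2), the Jacobians at smooth points of the curve near $\xi$ are close to $\Sigma(\xi)$. The same inequalities therefore hold there, and the index is $k$ or $k+1$. Also, the denominator in (5) keeps its sign there, while $\operatorname{sgn}\Delta=(-1)^{\rm index}$. This proves the last assertion. q.e.d.

## 4 Generic properties of one-parametric variational inequalities

**Theorem 4.1** *Assume $\mathbf A_1$ and $\mathbf A_2$. Almost every $q\in\mathbb R^n$ is regular, and for regular $q$ we have:*

1. *$\operatorname{gph}\Psi$ is a curve system. Thus it has no branch points and no isolated points, every bounded set meets finitely many components, and each component is homeomorphic to a line or a circle.*
2. *Every point belongs to exactly one of the six types, and Theorem 3.1 applies to it.*
3. *There are at most countably many points of Types 3–6. For almost every $t$, all solutions are of Type 1.*

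**Proof:** For the map (4), the level set of $(-q,w)$ is a translate in $x$ of that of $(-q,0)$, with the same Jacobians. So regularity of $(-q,w)$ does not depend on $w$. By Proposition 2.1, almost every $q$ is regular. Statements 1 and 2 follow from Lemma 3.1 and Definition 3.1.

At a corner, $A^+\tau(A^-)=(A^+-A^-)\nu\ne0$, so the two one-sided tangents differ. A function of one variable has at most countably many points with different one-sided derivatives. At a point of Type 2, the Lipschitz function $t(\cdot)$ has derivative zero by (5), and such points have a null image. q.e.d.

One consequence is a probability-one homotopy for the original problem, without smoothing.

**Corollary 4.1** *Let $C\ne\emptyset$ be compact and convex, with projection $\Pi_C\in\mathcal V$, and let $F$ be DC. For almost every $a$, the solution graph of $0\in x-a+tF(x)+N_C(x)$ has a unique branch leaving $(0,\Pi_C(a))$ into $t>0$. It is a simple curve without branch points on which $t\to\infty$. Every limit point of $x$ along it solves $0\in F(x)+N_C(x)$.*

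**Proof:** Apply Theorem 4.1 with $q=-a$. For small $|t|$ the operator is strongly monotone on $C$, so the solution is unique and continuous in $t$. The graph therefore meets $t=0$ exactly once and crosses it there. The component through this point cannot be a circle, so its half in $t>0$ leaves every compact set. As $C$ is compact, $t\to\infty$. Divide the inclusion by $t$ and pass to the limit. q.e.d.

The *total curvature* $\kappa$ of a curve system is the total variation measure of its unit tangent.

**Lemma 4.1** *Let $H:\mathbb R^m\to\mathbb R^{m-1}$ belong to $\mathcal V$, and let $\|DH\|\le L$ on a bounded open set $U$. There is a measurable function $\omega$ with*
$$\kappa(H^{-1}(y)\cap U)\le\omega(y)\ \text{ for almost every }y,\qquad\int\omega\,dy\le L^{m-2}|D^2H|(U).$$

**Proof:** Let $H_k$ be a mollification of $H$ at scale $1/k$, and let $U_k$ consist of the points of $U$ at distance greater than $1/k$ from its boundary. On a regular level curve $\gamma$ of $H_k$, parametrized by arc length,
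$$DH_k\ddot\gamma=-D^2H_k(\dot\gamma,\dot\gamma),\qquad\ddot\gamma\perp\ker DH_k.$$
Hence, on $U_k$, the product of $|\ddot\gamma|$ and the singular values of $DH_k$ is at most $L^{m-2}|D^2H_k|$.

Let $\mu_{k,y}$ be the curvature measure of $H_k^{-1}(y)\cap U_k$. By Sard's theorem, the coarea formula and Fatou's lemma, $\omega(y)=\liminf_k\mu_{k,y}(U)$ satisfies the integral bound.

Fix $y$ that is regular for $H$ and all $H_k$, with $\omega(y)<\infty$. Pass to a subsequence for which $\mu_{k,y}$ converges weakly on $U$ to a measure $\mu$ with $\mu(U)\le\omega(y)$. Consider a compact arc $\alpha=\gamma([s_1,s_2])$ in a chart of Lemma 3.1 contained in $U$.

For large $k$, inequality (3) holds for $H_k$ as well. By the Leray–Schauder continuation principle, $H_k^{-1}(y)$ has a connected subset in the chart joining the sections $s=s_1$ and $s=s_2$. Being a smooth curve, it contains an arc $\alpha_k$ between these sections. The arcs $\alpha_k$ eventually lie in every neighbourhood of $\alpha$.

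Take a polygon inscribed in $\alpha$. The first points at which $\alpha_k$ reaches the $s$-levels of its vertices occur in the same order and converge to these vertices. The sum of the exterior angles of an inscribed polygon is at most the total curvature of the smooth arc [15]. In the limit, the sum for our polygon is at most $\mu(\alpha)$. Refining the polygon and using lower semicontinuity of the variation, we see that the total curvature of the interior of $\alpha$ is at most $\mu(\alpha)$. Thus $\kappa\le\mu$ on all small open arcs, and hence as measures on $H^{-1}(y)\cap U$. q.e.d.

We say that $\mathcal P_0(t)$ has *locally finite mean total curvature* if two conditions hold. First, $\operatorname{gph}\Psi$ is a curve system for almost every $q$. Second, for every bounded open $W$, the function $q\mapsto\kappa(\operatorname{gph}\Psi\cap W)$ has a locally integrable majorant.

**Theorem 4.2** *For a maximal monotone operator $T$ the following are equivalent.*

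1. *$R\in\mathcal V$.*
2. *$\mathcal P_0(t)$ has locally finite mean total curvature for every DC map $f$.*
3. *It has this property for $f(t,x)=x+tq^1$, for every $q^1\in\mathbb R^n$.*

**Proof:** Assume Statement 1. Let $(t,x)$ range over $W$, let $q$ range over a bounded set, and let $|w|<1$. The corresponding parts of the level sets $H^{-1}(-q,w)$ of (4) lie in one bounded open set $U$. Their total curvature does not depend on $w$. So the mean over $w$ of the function $\omega(-q,w)$ from Lemma 4.1 is an integrable majorant for it.

The projection to $(t,x)$ is linear and shortens the tangent vectors of these curves by at most a fixed factor. It therefore increases total curvature by at most a fixed factor. This gives Statement 2, which contains Statement 3.

In Statement 3, the solution graph is the graph of $u(t)=R(-q-tq^1)$. Since $|\dot u|\le|q^1|$, the derivative $\dot u$ is a Lipschitz function of the unit tangent. Its variation on $(-1,1)$ thus has a locally integrable majorant in $q$. By (F3), $\partial_{q^1}^2R$ is a Radon measure for every $q^1$. Polarization gives $R\in\mathcal V$. q.e.d.

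**Remark 4.1**

1. For $T=N_{\mathbb R^n_+}$ and $f=tq^1+Kx$ we have $R(z)=\max(z,0)$. The smooth points are the strictly complementary solutions, the corners have exactly one degenerate index, and $\Delta^\pm$ are principal minors of $K$. So Definition 3.1 reduces to the six types of [20].
2. Points of Type 6 are described in [20] as isolated. This has to be corrected: in the linear case they join two edges on which $t$ is constant. Take $K=\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$, $q^0=(0,-1)$ and $q^1=(1,0)$. At $t=0$, the solution $(1,0)$ is of Type 6. It joins the ray $\{x_1\ge1,\ x_2=0\}$ to the segment $\{x\ge0,\ x_1+x_2=1\}$.
3. Our generic set has full measure; we do not claim that it is open. The restriction to one parameter matters, since the analogue of Proposition 2.1 already fails for $C^2$ functions from $\mathbb R^3$ to $\mathbb R$ [21].

## 5 Generic properties for arbitrary monotone operators

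Without $\mathbf A_2$, the matrix decides whether branching can be excluded.

**Theorem 5.1** *Consider $\mathcal P_1(t)$. In Statements 1 and 2, let $K$ and $q^1\ne0$ be given, and let $\beta$ be the restriction of the quadratic form $x^\top Kx$ to $(q^1)^\perp$.*

1. *If $\beta$ has at most one nonpositive eigenvalue, then for every maximal monotone $T$ and almost every $q^0$, $\operatorname{gph}\Psi$ has no branch point.*
2. *If $\beta$ has at least two negative eigenvalues, there is a maximal monotone $T$ such that $\operatorname{gph}\Psi$ has a branch point for every $q^0$.*
3. *If $K+K^\top$ has at least three negative eigenvalues, there is a maximal monotone $T$ such that $\operatorname{gph}\Psi$ has a branch point for almost every pair $(q^0,q^1)$.*
4. *There are a closed convex set $C\subset\mathbb R^5$, a matrix $K$ and a nonempty open set of pairs $(q^0,q^1)$ for all of which $\operatorname{gph}\Psi$ has a branch point, with $T=N_C$.*

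*For symmetric $K$, the operators in Statements 2 and 3 can be taken to be subdifferentials of closed convex functions.*

The examples come from two interlaced trees of curves, lifted to a paraboloid. Put $I_k=[-2^{-k/2},-2^{-(k+1)/2}]$ for $k\ge0$. Dyadic intervals and squares are taken half-open.

**Lemma 5.1** *There are $\varepsilon\in(0,1)$, a closed proper convex function $g$ on $\mathbb R^3$ and $C^1$ curves $a_y^\pm:[-1,\infty)\to\mathbb R^2$, $y\in\mathbb R^2$, with the following properties.*

1. *$a_y^+(s)\ne a_y^-(s)$ for $s<0$, and $a_y^\pm(s)=y$ for $s\ge0$.*
2. *On $I_k$ we have $|a_y^\pm-y|\le c2^{-k}$ and $|\dot a_y^\pm|\le c2^{-k/2}$. There the curves depend on $y$ only through the dyadic square of side $2^{-k-1}$ containing it.*
3. *Let $a=a_y^\pm$, $\xi=(a(s),s)$ and $\theta=(a(s)-y)^\top\dot a(s)$. Then $g(\xi)=|\xi|^2/2$ and*
$$\xi+\eta\,(y-a(s),\theta)\in\partial g(\xi)\qquad\text{for }0\le\eta\le\varepsilon.$$

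**Proof:** Let $[r]_k$ be the midpoint of the dyadic interval of length $2^{-k}$ containing $r$. For $s<0$ we set $a_y^\pm=b_y\pm o$, with a base point $b_y(s)$ and an offset $o(s)$. Put $\delta=2^{-k}$. At the left end of $I_k$, let $b_y=([y_1]_k,[y_2]_k)$ and $o=\delta e_2/16$. Divide $I_k$ into four equal parts and make the following moves in turn.

a) Move the first coordinate of $b_y$ to $[y_1]_{k+1}$.

b) Move $o$ to $\delta e_1/16$.

c) Move the second coordinate of $b_y$ to $[y_2]_{k+1}$.

d) Move $o$ to $\delta e_2/32$.

Each move follows a straight segment, with one fixed smooth monotone time profile that is constant near its ends. Then $\delta/50\le|o|\le\delta/16$, and Statements 1 and 2 hold. Moreover, $|a-y|$, $|\dot a|$ and $|\ddot a|$ are bounded uniformly over all the curves, and $\dot a$ is continuous at $0$.

Let $a=a_y^\pm$, and let $\hat a$ be any curve of the family. We claim that at every time $s$,
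$$(y-a)^\top(\hat a-a)\le c|\hat a-a|^2.\tag{6}$$
For $s\ge0$ the left side is zero. On $I_k$ the claim is clear if $\hat a=a$ or $|\hat a-a|\ge\delta/25$, because $|y-a|\le c\delta$. During moves b) and d) there is no other possibility: distinct base points are at least $\delta/2$ apart and $2|o|\ge\delta/25$.

During move a), distinct second coordinates differ by at least $\delta/8$. First coordinates coming from different dyadic intervals of length $\delta$ differ by at least $\delta/2$. So the only remaining case is that $a$ and $\hat a$ have the same second coordinate and move in opposite directions from $[y_1]_k$. By symmetry, assume
$$y_1\ge[y_1]_k,\qquad a_1=[y_1]_k+r,\qquad\hat a_1=[y_1]_k-r,\qquad r>0.$$
The left side of (6) is then $2r(a_1-y_1)\le2r^2=|\hat a-a|^2/2$. Move c) is treated in the same way with the coordinates interchanged. This proves (6).

Now let $\xi=(a(s),s)$, $\xi'=(\hat a(s'),s')$, $p=(y-a(s),\theta)$ and $u=\hat a(s')-a(s')$. Then $|u|\le c|\xi'-\xi|$, and
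$$\begin{aligned}p^\top(\xi'-\xi)={}&(y-a(s'))^\top u+(a(s')-a(s))^\top u\\&+(y-a(s))^\top\big(a(s')-a(s)-(s'-s)\dot a(s)\big).\end{aligned}$$
By (6) and the uniform bounds, each term is at most $c|\xi'-\xi|^2$. Hence for small $\varepsilon$ and $0\le\eta\le\varepsilon$,
$$\tfrac12|\xi|^2+(\xi+\eta p)^\top(\xi'-\xi)\le\tfrac12|\xi'|^2.\tag{7}$$
Let $g$ be the closed convex hull of the function that equals $|\xi'|^2/2$ at all points $(\hat a(s'),s')$ and $+\infty$ elsewhere. By (7), the left side is an affine minorant of $g$ that is exact at $\xi$. This proves Statement 3. q.e.d.

**Proof of Theorem 5.1:** *Statement 1.* Choose $b\ne0$ such that $x^\top Kx>0$ for all nonzero $x$ orthogonal to $q^1$ and $b$. For large $\Lambda$, the matrix $K_\Lambda=K+\Lambda(q^1q^{1\top}+bb^\top)$ has a positive definite symmetric part. So $X=(K_\Lambda+T)^{-1}$ is a Lipschitz map on $\mathbb R^n$.

Replace $q^0$ by $q^0+rb$, $r\in\mathbb R$. For a point $(t,x)$ of the graph, put $\tau=t-\Lambda q^{1\top}x$ and $\sigma=r-\Lambda b^\top x$. Then $x=X(-q^0-\tau q^1-\sigma b)$. Thus $(t,x)\mapsto(\tau,\sigma)$ embeds the graph in the plane set
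$$\{(\tau,\sigma):\sigma+\Lambda b^\top X(-q^0-\tau q^1-\sigma b)=r\}.$$
These sets are disjoint for different $r$. By Moore's theorem [16], the plane contains only countably many disjoint triods, i.e., unions of three arcs as in the definition of a branch point. So branching occurs for at most countably many $r$.

The set of all $q^0$ with a branch point is analytic. Indeed, it is the projection of the Borel set of pairs consisting of $q^0$ and an embedding of a fixed triod into the corresponding graph. By Fubini's theorem it is null.

*A reduction for Statements 2 and 3.* Write $K=K_s+K_a$ with $K_s$ symmetric and $K_a$ skew. Given an injective linear map $J:\mathbb R^3\to\mathbb R^n$, put $G(J\xi)=g(\xi)$, and $G=+\infty$ off the range of $J$. The operator $T=\partial G-K_a$ is maximal monotone. The point $x=J\xi$ solves $\mathcal P_1(t)$ if and only if
$$-J^\top(q^0+tq^1)\in J^\top K_sJ\,\xi+\partial g(\xi).\tag{8}$$
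With $K_0=-\operatorname{diag}(1-\varepsilon,1-\varepsilon,1)$, Lemma 5.1 gives
$$\varepsilon(y,\theta)\in K_0\xi+\partial g(\xi)\qquad\text{for }\xi=(a_y^\pm(s),s).\tag{9}$$

*Statement 2.* Let $Je_1,Je_2$ span a plane in $(q^1)^\perp$ on which $K_s$ is negative definite. Choose $Je_3$ to be $K_s$-orthogonal to this plane, with $q^{1\top}Je_3=1$. For a suitable basis of the plane we have $J^\top K_sJ=K_0+\alpha e_3e_3^\top$ with some real $\alpha$, and $J^\top q^1=e_3$.

Write $-J^\top q^0=(\varepsilon y,r)$. By (9), the point $\xi=(a_y^\pm(s),s)$ solves (8) for $t=r-\varepsilon\theta-\alpha s$, which is continuous in $s$. We obtain two curves in the graph that are distinct at each $s<0$ and coincide for $s\ge0$. Since $s$ is a coordinate of $\xi$, their two parts with $s\le0$ and their common part with $s\ge0$ meet only at $s=0$. This is a branch point.

*Statement 3.* Choose $J$ with $J^\top K_sJ=K_0$. For almost every $q^1$, the third component of $J^\top q^1$ is nonzero. The left side of (8) can then be written as $\varepsilon(y_0+\tau v,\tau)$, where $\tau$ is an invertible affine function of $t$. For fixed $q^1$, the vector $y_0$ is a surjective linear function of $q^0$.

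By the Borel–Cantelli lemma, almost every $y_0$ has distance greater than $2^{-5k/4}$ from the boundary of its dyadic square of side $2^{-k-1}$, for all large $k$. Fix such a $y_0$. For $a=a_{y_0}^\pm$ and $s$ near $0$, define
$$\tau(s)=\frac{(a(s)-y_0)^\top\dot a(s)}{1+v^\top\dot a(s)}.$$
This function is continuous, vanishes for $s\ge0$, and is $O(2^{-3k/2})$ on $I_k$. For $s\in I_k$ with $k$ large, the point $y=y_0+\tau(s)v$ therefore lies in the same dyadic square as $y_0$. So $a_y^\pm=a$ on $I_k$, and the number $\theta$ belonging to this $y$ equals $\tau(s)$. By (9), the point $(a(s),s)$ solves (8) at the parameter $\tau(s)$. The two signs give a branch point as before.

*Statement 4.* Use variables $(x_1,x_2,s,h,w)$ and put
$$C=\{h\ge g(x_1,x_2,s)\},\qquad K(x_1,x_2,s,h,w)=(-x_1,-x_2,w,0,0).$$
Consider the pairs with $q_5^1\ne0$ for which, at $\bar t=-q_5^0/q_5^1$, the vector $\bar q=q^0+\bar tq^1$ satisfies $1<\bar q_4<1/(1-\varepsilon)$. They form a nonempty open set.

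Put $\lambda=\bar q_4$, $\eta=1-1/\lambda\in(0,\varepsilon)$ and $y=-(\bar q_1,\bar q_2)/(\lambda-1)$. For $\xi=(a_y^\pm(s),s)$, Lemma 5.1 shows that
$$\lambda\big(\xi+\eta(y-a_y^\pm(s),\theta),\,-1,\,0\big)$$
is normal to $C$ at $(\xi,|\xi|^2/2,w)$ for every $w$. With this normal vector, the first, second, fourth and fifth equations of $\mathcal P_1(\bar t)$ hold. The third holds for $w=-\bar q_3-\lambda(s+\eta\theta)$, which is continuous in $s$. The two signs again give a branch point. q.e.d.

**Remark 5.1** For $K=-I$ and $n=3$, Statement 3 gives a closed proper convex function $G$ such that the stationary points of $G(x)-|x|^2/2+(q^0+tq^1)^\top x$ branch along almost every line of linear perturbations. Theorem 5.1 leaves open the singular forms $\beta$ covered by neither Statement 1 nor Statement 2. It also leaves open whether one operator can produce branching for a set of pairs $(q^0,q^1)$ of positive measure when $K+K^\top$ has exactly two negative eigenvalues.

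We finally compare these results with earlier work. Generic curve structure is known for smooth maps [4], piecewise linear maps [8], nonlinear programs [14] and variational inequalities over polyhedra [19]. These results use smoothness or a decomposition into smooth pieces, which $\mathbf A_1$ and $\mathbf A_2$ do not provide. Theorem 3.2 is modelled on the index theorems of Kojima and Hirabayashi [14] and of Jongen, Jonker and Twilt [13]. In [13] all problem functions are perturbed, which yields finer normal forms than are available here. The Sard theorems for tame problems [7], [11] require definable data. The equivalence of (∗∗) and (∗∗∗) in [6] requires a polyhedral set and variation of the whole right-hand side. In Theorem 3.1 only one parameter varies, but $q$ must be regular.

On the analytic side, the closest results concern one equation in two unknowns. There the Sard property is due to Landis for DC functions and to Pavlica and Zajíček [18] for the class $\mathcal V$. Bourgain, Korobkov and Kristensen [3] removed the Lipschitz assumption and showed, using plane topology, that almost all level sets consist of disjoint curves of finite total curvature. The Sobolev theorems for systems [9] require second derivatives that are functions and so exclude corners, which is why we have proved the Sard-type statement that we need. Lemma 2.2 follows the capacity method of [3], and Lemma 2.4 is a version of the quasicontinuity of BV functions (cf. [12]).

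Alberti, Bianchini and Crippa [1] used Moore's theorem for level sets in the plane, and Statement 1 of Theorem 5.1 is a reduction to their argument. They also constructed maps of class $C^{1,\alpha}$, $\alpha<1/2$, from $\mathbb R^3$ to $\mathbb R^2$ with triods in a set of levels of positive measure. The additional content of Statements 2–4 is that branching arises at the exact threshold, from a subdifferential or a normal cone, and that it can survive perturbation of the direction $q^1$. The interlacing in Lemma 5.1 is inspired by Depauw's dyadic mixing flow [5], and the convex hull of a lifted set is the device of Asplund [17]. For the closure properties of DC functions we refer to [10].
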